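\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}

\newcommand{\cffa}{\textsc{CFFA}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\rank}{rank}

\title{Conflict-Free Fair Allocation with Few Compatible Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conflict-free fair allocation, $n$ agents have additive utilities over a set of jobs, and each agent must receive pairwise compatible jobs whose total utility reaches a target. Bandopadhyay et al.\ [arXiv'24] parameterize this problem by the number $t$ of compatible pairs of jobs, and solve it in time $2^{\Oh(n\sqrt t\log t)}$ and in time $2^{\Oh(t\log t)}$, up to polynomial factors. We ask how far an instance can be shrunk in polynomial time as a function of $t$. We give a deterministic kernel with $2^{\sqrt{2t}}\,t^{\Oh(1)}$ bits, where an instance lists its compatible pairs and nonzero utilities. The constant $\sqrt2$ in the exponent is optimal unless unsatisfiability of circuits with $N$ inputs and $o(N^2)$ gates can be certified in nondeterministic time $2^{(1-\delta)N}$ for some $\delta>0$. For bundles of size at most a constant $s\ge2$, the optimal kernel size is $t^{s/2\pm\Oh(1)}$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. We also improve both running times to $2^{\Oh(\sqrt{t\cdot\min\{n,t\}})}$, which is optimal unless the Exponential Time Hypothesis fails.
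\end{abstract}

\section{Introduction}

When jobs are distributed among workers or machines, some pairs of jobs cannot go to the same recipient, for instance because they overlap in time. Such restrictions are recorded in a \emph{conflict graph}. Chiarelli et al.~\cite{Chiarelli} studied how to maximize the utility of the worst-off agent under them, and a parallel line of work treats envy-based notions of fairness~\cite{Hummel,Equbal,Haviv}.

Our work builds on that of Bandopadhyay et al.~\cite{source} and its earlier version by Gupta, Jain and Saurabh~\cite{GJS}, which examine the max-min objective in parameterized complexity~\cite{book}. They consider the following problem.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Conflict free Fair Allocation} (\cffa)\\
\textbf{Input:} A set $A$ of $n$ agents, a conflict graph $\cH$ on $m$ jobs, a nonnegative integer utility of every job for every agent, and a positive integer $\eta$.\\
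\textbf{Question:} Can the agents be given pairwise disjoint independent sets of $\cH$, called \emph{bundles}, so that every agent's total utility for its bundle is at least $\eta$?
\end{minipage}}
\medskip

In the \emph{complete} variant every job must be assigned, and in the \emph{partial} variant jobs may be left over. Each has a \emph{size-bounded} version, in which the input also gives a bound $s\ge1$ on the size of a bundle. Numbers are written in binary, and $L$ denotes the length of the input.

If $\cH$ is complete, all four variants are bipartite matching. This led the authors of~\cite{source,GJS} to the parameter $t=\binom m2-|E(\cH)|$, the number of \emph{compatible pairs}. We assume $t\ge1$ throughout. Bandopadhyay et al.\ state algorithms with running times $2^{\Oh(n\sqrt t\log t)}L^{\Oh(1)}$ and $2^{\Oh(t\log t)}L^{\Oh(1)}$; the analysis of the first one in fact gives $2^{\Oh(n\sqrt t)}L^{\Oh(1)}$. We know of no later improvement. Our first result replaces both bounds by a single one.

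\begin{restatable}{theorem}{thmtime}\label{thm:time}
The following hold for each of the four variants of \cffa.
\begin{enumerate}
\item It can be solved in time $2^tL^{\Oh(1)}$ and, if $n\le t$, in time $2^{\sqrt{2nt}}(8\mathrm{e}t/n)^nL^{\Oh(1)}$. Hence it can always be solved in time $2^{\Oh(\sqrt{t\cdot\min\{n,t\}})}L^{\Oh(1)}$.
\item Fix a rational $\alpha\in[0,1]$. An algorithm with running time $2^{o(\sqrt{nt})}L^{\Oh(1)}$ on instances with $n=\Theta(t^\alpha)$ would solve \textsc{3-SAT} with $M$ clauses in time $2^{o(M)}$, and so refute the Exponential Time Hypothesis. For $\alpha=0$, one may fix any $n\ge10$.
\end{enumerate}
\end{restatable}

Our main question concerns preprocessing. A \emph{compression} of size $g(t)$ is a deterministic polynomial-time algorithm that maps an instance to an equivalent instance, with at most $g(t)$ bits, of some fixed language. It is a \emph{kernel} if that language is the problem itself. As $\cH$ is dense, we encode an instance by listing its agents, jobs, compatible pairs and nonzero utilities. All the kernels of~\cite{source} have $n$ and $\eta$ among their parameters, and none uses $t$. So we ask:
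\begin{center}
\emph{How small a kernel does \cffa\ have when only $t$ pairs of jobs are compatible?}
\end{center}

Call a job \emph{solitary} if it conflicts with all other jobs. At most $2t$ jobs are not solitary. However, there can be arbitrarily many agents, and their competition for the solitary jobs decides which of them must be served from the rest. Theorem~\ref{thm:time} only gives a kernel of size $2^{\Oh(t)}$. We show that the number of possible bundles is the quantity that matters.

\begin{restatable}{theorem}{thmkernel}\label{thm:kernel}
Each of the four variants of \cffa\ has a deterministic kernel with $\beta\cdot t^{\Oh(1)}$ bits. Here $\beta$ is the number of nonempty independent sets of non-solitary jobs (of size at most $s$, in the size-bounded variants). In particular, the kernel has size
\begin{enumerate}
\item $2^{\sqrt{2t}}\cdot t^{\Oh(1)}$ in all four variants; and
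\item $\Oh(t^{s/2+c})$ in the size-bounded variants with fixed $s$, where $c$ is an absolute constant.
\end{enumerate}
\end{restatable}

The first bound is sharp, including the constant in its exponent, unless circuit unsatisfiability has certificates that beat exhaustive search by an exponential factor.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Compressions of \cffa\ are limited as follows.
\begin{enumerate}
\item Suppose that one of the four variants has a compression of size $\Oh(2^{\gamma\sqrt{2t}})$, where $0<\gamma<1$. Then, for every $\varepsilon>0$, unsatisfiability of fan-in two circuits with $N$ inputs and $o(N^2)$ gates can be certified in nondeterministic time $\Oh(2^{(\gamma+\varepsilon)N})$.
\item Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. For fixed $s\ge2$ and $\varepsilon>0$, neither size-bounded variant has a compression of size $\Oh(t^{s/2-\varepsilon})$. When $s$ is not fixed, none of the four variants has a compression of size polynomial in $t$.
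\end{enumerate}
\end{restatable}

By the sparsification lemma~\cite{IPZ}, the conclusion of the first part would refute the Nondeterministic Strong Exponential Time Hypothesis of Carmosino et al.~\cite{NSETH}, already through circuits of linear size. Our lower bound needs only the weaker assumption that circuits of nearly quadratic size are hard.

Exponential kernel lower bounds are often derived from doubly exponential lower bounds on running time, as for \textsc{Edge Clique Cover}~\cite{CPP}. That route is closed here, because \cffa\ can be solved in time $2^tL^{\Oh(1)}$. We start instead from the counting argument of Fortnow and Santhanam~\cite{FS}, in which a few no-instances, supplied as advice, vouch for all the others. We apply it to the restrictions of a single circuit and certify the advice recursively. This gives a uniform algorithm and preserves the constant $\gamma$. We are not aware of an earlier use of this recursion.

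The proof of Theorem~\ref{thm:kernel} adapts two known ideas. One is the irrelevant-vertex argument behind the randomized cut-covering lemma of Kratsch and Wahlstr\"om~\cite{KW}. The other replaces random matrix entries by explicit blocks. It comes from the work of Chatterjee et al.~\cite{CGGRT} on parallel matching, and rests on the Wronskian argument for subspace designs~\cite{GK}. We recall that Koana and Kumabe~\cite{KK} used such blocks to derandomize matroid-based kernelization, and we claim no novelty for that combination. We cite~\cite{CGGRT,KK} from memory, and prove everything that we need.

\section{Proof of Theorem~\ref{thm:time}}

\thmtime*

Throughout the article, $U$ is the set of solitary jobs, $K$ is the set of the other jobs, and $F$ is the graph on $K$ formed by the $t$ compatible pairs. Since $\eta\ge1$, every bundle in a solution is a single job of $U$ or a nonempty clique of $F$. An agent \emph{accepts} a set of jobs if its utility for the set is at least $\eta$.

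We first show that the bundles lie in a small set that is cheap to guess. The vertex ordering is that of Kleitman and Winston~\cite{KlW}.

\begin{lemma}\label{lem:container}
Let $n\le t$. We can list at most $(2\mathrm{e}t/n)^n$ subsets of $K$, each of size at most $\sqrt{2nt}+n$ and each in polynomial time, such that every union of at most $n$ cliques of $F$ lies in one of them.
\end{lemma}

\begin{proof}
Let $v_i$ be a vertex of maximum degree in $F-\{v_1,\dots,v_{i-1}\}$, and let $d_i$ be that degree. Put $d_i=0$ for $i>|K|$. Then $\sum_i d_i=t$. Let $R=\sqrt{2nt}$. Some integer $a\ge0$ satisfies $a+nd_{a+1}\le R$, since otherwise
\[
t>\frac1n\sum_{a=0}^{\lfloor R\rfloor}(R-a)\ge\frac{R^2}{2n}=t .
\]
Take the least such $a$, and let $F'=F-\{v_1,\dots,v_a\}$. For every set $X$ of at most $n$ vertices of $F'$, list $\{v_1,\dots,v_a\}\cup N_{F'}[X]$. This set has size at most $a+n(d_{a+1}+1)\le R+n$. There are at most $\sum_{i\le n}\binom{2t}{i}\le(2\mathrm{e}t/n)^n$ choices of $X$. Given at most $n$ cliques, form $X$ by taking one vertex of $F'$ from each clique that has one. The set listed for $X$ contains all these cliques.
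\end{proof}

Call a CNF formula \emph{tidy} if each clause has at most three literals, on distinct variables, each variable occurs at most three times, and each literal occurs once or twice. A standard transformation~\cite{Tovey} makes any 3-CNF formula tidy with a linear increase in size. We replace a variable with $k$ occurrences by $k+2$ copies, use a different copy in each occurrence, and add a cycle of implications through the copies. Two of the copies occur only in this cycle, and we call them \emph{spare}.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\textbf{1. The algorithms.}
For the first algorithm, guess the set of compatible pairs that lie inside bundles. There are $2^t$ guesses. Consider the components of the graph that these pairs form on all the jobs. Discard the guess if some component is not independent in $\cH$ or exceeds the size bound. Otherwise, test whether the agents can be matched to distinct components that they accept, using all components in the complete variants. Such a matching is a solution. Conversely, for the right guess the components are the bundles and the unassigned jobs of a solution.

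For the second algorithm, guess the set $A_0$ of agents who receive solitary jobs. Check that they can be matched to jobs of $U$ that they accept, using all of $U$ in the complete variants. The other bundles lie in a set $Y$ listed by Lemma~\ref{lem:container}. In the complete variants they cover $K$, so we consider only $Y=K$, and only if it is listed. For each $Y$, solve the instance with agents $A\setminus A_0$ and jobs $Y$. This takes time $2^{|Y|}L^{\Oh(1)}$ in all four variants~\cite[Theorem~2]{source}. The total time is
\[
2^n\cdot(2\mathrm{e}t/n)^n\cdot2^{\sqrt{2nt}+n}\cdot L^{\Oh(1)}.
\]
This is $2^{\Oh(\sqrt{nt})}L^{\Oh(1)}$, because $\log(8\mathrm{e}x)=\Oh(\sqrt x)$ for $x=t/n\ge1$.

\medskip\noindent\textbf{2. The lower bound.}
Take a tidy formula with $M$ clauses, and hence at most $3M/2$ variables. Let $10\le n\le M$ and $q=\lfloor n/10\rfloor$. We construct an equivalent instance with $n$ agents and $t=\Theta(M^2/n)$.

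\emph{Construction.}
A variable shares clauses with at most six others. Color the variables greedily with seven colors so that those in a common clause get distinct colors. Split every color class evenly into $q$ possibly empty \emph{variable blocks}, and split the clauses evenly into $q$ \emph{clause blocks}. Introduce one agent for each variable block, one \emph{main} agent and two \emph{helpers} for each clause block, and $n-10q$ further agents.

There is a job for each occurrence of a literal. The \emph{scope} of an agent consists of the occurrences that belong to the variables or clauses of its block; the further agents have empty scopes. Each agent also has a private job, compatible exactly with the jobs in its scope. Two occurrences are compatible if and only if they lie in a common scope, lie in different clauses, and are not occurrences of opposite literals.

The agent of a variable block gives each occurrence in its scope utility $2$ if its literal occurs once, and $1$ if it occurs twice. Its \emph{demand} is twice the size of its block. A main agent gives utility $1$ to each occurrence in its scope, and its demand is the size of its block. All other agents have demand $0$. Let $\eta=3M+1$. Every agent values its private job at $\eta$ minus its demand, and all other utilities are zero. In the size-bounded variants, let $s=m$.

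\emph{Correctness.}
Given a satisfying assignment, give every agent its private job, and give each false occurrence to the agent of its variable block. In each clause, give one true occurrence to the main agent, and any others to distinct helpers. The bundles are independent, every job is assigned, and every agent reaches $\eta$.

Conversely, in any solution each agent obtains at least its demand from its scope. The agent of a variable block obtains at most $2$ from each variable. So, for each of its variables, it holds all occurrences of one literal; make that literal false. A main agent holds at most one occurrence from each clause, and hence exactly one from each clause of its block. That occurrence is true, so the formula is satisfied.

\emph{Parameters.}
Every scope has size $\Oh(M/q)$, so $t=\Oh(M^2/n)$. A clause block with $b\ge\lfloor M/q\rfloor\ge10$ clauses contains at least $b(b-3)/2$ compatible pairs, as each occurrence is opposite to at most two others. Thus $t=\Theta(M^2/n)$ and $\sqrt{nt}=\Theta(M)$. Take $n=\lceil M^{2\alpha/(1+\alpha)}\rceil$ if $\alpha>0$, and the fixed $n$ if $\alpha=0$. Then $n=\Theta(t^\alpha)$, and the assumed algorithm runs in time $2^{o(M)}$. By~\cite{IPZ}, this refutes the Exponential Time Hypothesis.
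\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}}

\thmkernel*

We begin by isolating the matching part of the problem. A \emph{market} is a bipartite graph $\Gamma$ with sides $A$ and $J\uplus\cB$ that has a matching saturating $J$, where $d=|A|-|J|\ge1$ and $\beta=|\cB|\ge1$. For a set $\cP\subseteq\cB$ of size $d$, let $\Gamma_\cP$ be the subgraph induced by $A\cup J\cup\cP$. We call $\cP$ \emph{good} if $\Gamma_\cP$ has a perfect matching. We will shrink a market without changing $d$, $\cB$ or the good sets.

We write $\nu(X,Y)$ for the size of a maximum matching between $X$ and $Y$. The next lemma expresses these numbers as ranks, up to a small error.

\begin{lemma}\label{lem:matrix}
Consider a bipartite graph with sides $A$ and $O$, where $N=|A|\ge1$. Let $D=4N^2$ and $D'=D+2N$. In polynomial time we can compute a rational matrix $\bM$, with $D$ columns for each $a\in A$ and $D'$ rows for each $y\in O$, such that the block $\bM[y,a]$ is zero whenever $a$ and $y$ are nonadjacent, and
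\[
\nu(X,Y)\,D\le\rank\bM[Y,X]\le\bigl(\nu(X,Y)+\tfrac12\bigr)D\qquad\text{for all }X\subseteq A,\ Y\subseteq O .
\]
\end{lemma}

\begin{proof}
Identify the vertices with the integers $1,\dots,|A|+|O|$. Index the columns by $(a,i)$ with $1\le i\le D$, and the rows by $(y,j)$ with $0\le j<D'$. If $a$ and $y$ are adjacent, the entry is the $j$th derivative of $(z-a)^{-i}$ at $z=y$. Otherwise it is zero. These entries have polynomially many bits.

Let $\nu=\nu(X,Y)$. By K\H{o}nig's theorem, $\nu$ vertices cover all edges between $X$ and $Y$. So the rank is at most $\nu D'\le\nu D+2N^2=(\nu+\frac12)D$.

For the lower bound, let $X_0\subseteq X$ be a set of $\nu$ vertices that can be matched into $Y$. Suppose that a nonzero vector $(c_{a,i})$ lies in the kernel of $\bM[Y,X_0]$. Put $f_a(z)=\sum_i c_{a,i}(z-a)^{-i}$ and $S=\{a\in X_0: f_a\ne0\}$. The functions $f_a$, $a\in S$, have distinct poles, so they are linearly independent. Linearly independent rational functions in characteristic zero have a nonzero Wronskian~\cite{BD}. Thus
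\[
W=\det\bigl(f_a^{(j)}\bigr)_{0\le j<|S|,\ a\in S}\ne0 .
\]
The entries in column $a$ have poles only at $a$, of order at most $D+N$, and they tend to zero at infinity. Hence $W=W_0/\prod_{a\in S}(z-a)^{D+N}$ for a nonzero polynomial $W_0$ of degree less than $|S|(D+N)$.

Let $y\in Y$ have a neighbor in $S$. The rows of $y$ say that the sum of $f_a$ over these neighbors vanishes at $y$ to order at least $D'$. Replacing the column of one neighbor by the sum of the columns of all of them does not change $W$. So $W$, and hence $W_0$, vanishes at $y$ to order at least $D'-N=D+N$. There are at least $|S|$ such vertices $y$, since $X_0$ can be matched into $Y$. This contradicts the bound on the degree of $W_0$. Therefore $\bM[Y,X_0]$ has rank $\nu D$.
\end{proof}

Let $\mu$ be a matching saturating $J$, and let $ax\in\mu$ with $a\in A$. To \emph{bypass} $ax$, join every neighbor of $a$ to every neighbor of $x$, and then delete $a$ and $x$. The result is a market with the same $d$ and $\cB$.

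\begin{lemma}\label{lem:bypass}
If $|J|>8d^2\beta$, then in polynomial time we can find an edge of $\mu$ that can be bypassed without changing the good sets.
\end{lemma}

\begin{proof}
\emph{Marking procedure.}
For every vertex $v$ covered by $\mu$, add a twin $v'$ adjacent to the neighbors of $v$ in $\Gamma$. Apply Lemma~\ref{lem:matrix} to this larger graph, and define
\[
P=\{p:\bM[J,A]\,p=0\},\qquad Q=\{q:q^{\mathsf T}\bM[J\cup\cB,A]=0\}.
\]
Both matrices have rank at least $|J|D$. Hence $\dim P\le dD$, and
\[
\dim Q\le(|J|+\beta)D'-|J|D\le\beta D'+D/2\le2\beta D .
\]
For $e=ax\in\mu$, let $V_e$ be the space of bilinear forms on $P\times Q$ spanned by the forms
\[
(p,q)\longmapsto\bigl(\bM[x',A]\,p\bigr)_i\cdot\bigl(q^{\mathsf T}\bM[J\cup\cB,a']\bigr)_j\qquad\text{for all }i,j.
\]
We perform $d$ rounds. Each round starts with $V=\{0\}$. As long as some unmarked edge $e\in\mu$ satisfies $\dim(V+V_e)\ge\dim V+D^2/4$, we mark it and replace $V$ by $V+V_e$. This is rational linear algebra of polynomial size. The space of all bilinear forms on $P\times Q$ has dimension at most $2d\beta D^2$, so a round marks at most $8d\beta$ edges. Thus some edge $e=ax$ of $\mu$ is never marked. We bypass it.

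\emph{Good sets stay good.}
A perfect matching of $\Gamma_\cP$ either contains $ax$, which we drop, or contains two edges $ay$ and $ux$, which we replace by $uy$.

\emph{No other set becomes good.}
Suppose that $\Gamma_\cP$ has no perfect matching, so its minimum vertex covers have size less than $|A|$. If one of them omits $a$, then it contains all neighbors of $a$ in $\Gamma_\cP$. Removing $x$ from it gives a vertex cover of size less than $|A|-1$ after the bypass, and we are done. The same holds with $a$ and $x$ exchanged. So assume that every minimum vertex cover of $\Gamma_\cP$ contains both $a$ and $x$. We show that $e$ would then have been marked.

Fix a minimum vertex cover $C$, and put
\[
C_A=C\cap A,\qquad C_O=C\setminus A,\qquad S=A\setminus C,\qquad R=(J\cup\cP)\setminus C .
\]
There is no edge between $S$ and $R$. We claim that
\begin{equation}\label{eq:twins}
\nu(S,\,C_O\cup\{x'\})=|C_O|+1\qquad\text{and}\qquad\nu(C_A\cup\{a'\},\,R)=|C_A|+1 .
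\end{equation}
If the first equality fails, at most $|C_O|$ vertices cover the edges between $S$ and $C_O\cup\{x'\}$. Together with $C_A$, they form a vertex cover $C'$ of $\Gamma_\cP+x'$ with $|C'|\le|C|$. Since $C$ is minimum, $x'\notin C'$ and $C'$ is a minimum vertex cover of $\Gamma_\cP$. So $C'$ contains all neighbors of $x$ and, by our assumption, $x$ itself. Then $C'\setminus\{x\}$ is a smaller cover, which is impossible. The second equality is symmetric.

Let $P_0$ consist of the vectors that are supported on the columns of $S$ and annihilated by the rows of $C_O$. Let $Q_0$ consist of the vectors that are supported on the rows of $R$ and annihilate the columns of $C_A$. Since $\bM[R,S]=0$, we have $P_0\subseteq P$ and $Q_0\subseteq Q$. By~\eqref{eq:twins} and Lemma~\ref{lem:matrix}, the restriction of the map $p\mapsto\bM[x',A]p$ to $P_0$ has rank
\[
\rank\bM[C_O\cup\{x'\},S]-\rank\bM[C_O,S]\ge D/2 .
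\]
Likewise, $q\mapsto q^{\mathsf T}\bM[J\cup\cB,a']$ has rank at least $D/2$ on $Q_0$. Therefore the restrictions of the forms in $V_e$ to $P_0\times Q_0$ span a space of dimension at least $D^2/4$.

Every edge of $\mu$ meets $C$, and $|C|\le|J|+d-1$. So at most $d-1$ edges of $\mu$ have both ends in $C$, and some round marks none of them. Let $V$ be the space at the end of that round. Every edge $uy$ marked in that round has $u\in S$ or $y\in R$. In the first case $u'$ has no neighbor in $R$, and in the second $y'$ has no neighbor in $S$. Either way, the forms in $V_{uy}$ vanish on $P_0\times Q_0$. Hence all forms in $V$ do, and $\dim(V+V_e)\ge\dim V+D^2/4$. The round could not have ended with $e$ unmarked, a contradiction.
\end{proof}

Bypassing may leave about $\beta^2$ edges, which would double the exponent of the kernel. The next lemma avoids this loss.

\begin{lemma}\label{lem:sparse}
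In polynomial time we can delete edges from a market so that it remains a market with the same good sets, and every vertex of $J\cup\cB$ has degree at most $d+1$.
\end{lemma}

\begin{proof}
We process the vertices $x\in J\cup\cB$ one at a time. Call $I\subseteq A$ \emph{free} if $J\setminus\{x\}$ can be matched into $A\setminus I$. The free sets are the independent sets of the dual of a transversal matroid, and its rank is at most $d+1$. Greedily find a maximal free subset $I$ of $N(x)$, and delete the edges from $x$ to $N(x)\setminus I$.

If $x\in J$, its partner in a matching saturating $J$ forms a free set. So $I\ne\emptyset$, and $J$ can still be saturated. Now take a perfect matching of some $\Gamma_\cP$ that uses a deleted edge $ax$. The vertices of $A$ that it does not match to $J\setminus\{x\}$ form a basis $B$ containing $a$. The set $I$ spans $a$ and $B\setminus\{a\}$ does not. Hence some $b\in I$ lies outside the span of $B\setminus\{a\}$, and $B'=(B\setminus\{a\})\cup\{b\}$ is a basis. Match $b$ to $x$, keep the partners of $B\setminus\{a\}$, and match $J\setminus\{x\}$ to $A\setminus B'$. This shows that $\cP$ is still good. Deleting edges creates no new good sets.
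\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\cB$ be the family of the $\beta$ sets in the statement. We list them by backtracking, with polynomial delay. If we find more than $L$ of them, the input is already small enough and we return it. So assume $\beta\le L$.

\emph{From the instance to a market.}
Join each agent to the jobs of $U$ and the members of $\cB$ that it accepts. Let $J$ be a largest subset of $U$ that can be saturated by a matching, and put $d=n-|J|$. In the complete variants we reject if $J\ne U$. Delete $U\setminus J$, and call the resulting graph $\Gamma$.

A complete instance has a solution if and only if some good set is a partition of $K$. A partial instance has a solution if and only if some good set consists of pairwise disjoint bundles. Only the forward direction of the latter needs an argument. A solution matches $A$ into $U\cup\cP_0$, for some family $\cP_0\subseteq\cB$ of disjoint bundles. Extend $J$ to a basis of the transversal matroid on $U\cup\cP_0$. This basis has size $n$, and it contains no further job of $U$ by the choice of $J$. So its members in $\cP_0$ form a good set.

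If $d>2t$ we reject, because $|K|\le2t$. If $d=0$, the only good set is empty and we know the answer. Otherwise $\Gamma$ is a market. We apply Lemma~\ref{lem:bypass} exhaustively, and then Lemma~\ref{lem:sparse}. This gives a market $\Gamma^*$ with sides $A^*$ and $J^*\uplus\cB$ that has the same good sets, $\Oh(t^2\beta)$ vertices and $\Oh(t^3\beta)$ edges.

\emph{From the market to an instance.}
Keep the jobs of $K$ and their compatible pairs. Add the solitary jobs $J^*$ and a solitary job $x_b$ for each $b\in\cB$. The agents are those of $A^*$ and a new agent $a_b$ for each $b\in\cB$. The target is $\eta^*=(2t)!$, and the size bound, if there is one, is $\min\{s,2t\}$. An agent of $A^*$ has utility $\eta^*$ for each of its neighbors in $J^*$, and for $x_b$ whenever $b$ is its neighbor in $\Gamma^*$. The agent $a_b$ has utility $\eta^*$ for $x_b$ and $\eta^*/|b|$ for each job of $b$. All other utilities are zero.

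\emph{Correctness.}
Let $\cP$ be a good set of disjoint bundles. Give $b$ to $a_b$ if $b\in\cP$, and give $x_b$ to $a_b$ otherwise. Match $A^*$ perfectly to the remaining solitary jobs. This is a solution, and it is complete if $\cP$ partitions $K$.

Conversely, in a solution of the new instance, each $a_b$ receives $x_b$ or a bundle $\hat b\in\cB$ containing $b$. Let $\cP_0$ be the set of those $b$ for which the latter happens. Its members are disjoint, and $\Gamma^*$ has a matching of $A^*$ into $J^*\cup\cP_0$. By extending $J^*$ to a basis, we see that $\cP_0$ contains a good set. This settles the partial variants. In a complete solution all solitary jobs are used, so $|\cP_0|=d$ and $\cP_0$ is itself good. An original agent who accepts $b$ also accepts $\hat b$. Hence $\{\hat b:b\in\cP_0\}$ is good in $\Gamma$, and it partitions $K$.

\emph{Size.}
A subgraph of $F$ with minimum degree $\delta$ has at least $\delta(\delta+1)/2$ edges. So $K$ can be ordered in such a way that every vertex has at most $\sqrt{2t}$ later neighbors. A clique is determined by its first vertex and a set of later neighbors of that vertex. Thus $\beta\le2t\cdot2^{\sqrt{2t}}$, and $\beta\le2t(\sqrt{2t}+1)^{s-1}$ under a size bound. The new instance has $\Oh(t^3\beta)$ agents, jobs, compatible pairs and nonzero utilities, and each takes $t^{\Oh(1)}$ bits.
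\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\thmlower*

Both parts use one reduction. A \emph{table instance} consists of a circuit, disjoint sets $Z_1,\dots,Z_h$ of its inputs, and for each $j$ a nonempty family $\cT_j$ of nonempty subsets of $Z_j$. It is \emph{positive} if the circuit has a satisfying assignment under which every $\cT_j$ has a member consisting of true inputs. The next lemma shows that the number of members of a table does not affect $t$. Using sets of jobs as identifiers follows Dom, Lokshtanov and Saurabh~\cite{DLS}.

\begin{lemma}\label{lem:table}
Consider a table instance whose circuit has $g$ gates and inputs in total, and whose table members have size at most $s$, where $2\le s\le g$. In polynomial time we can construct a \cffa\ instance with $t\le\sum_j\binom{|Z_j|}2+\Oh(g)$ that, in each of the four variants (with size bound $s$), is a yes-instance if and only if the table instance is positive.
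\end{lemma}

\begin{proof}
\emph{Construction.}
Write the circuit as a 3-CNF formula with a variable for each input and gate, and make the formula tidy. Create a job for each occurrence of a literal. For each $z\in\bigcup_jZ_j$, create a job called the \emph{port} of $z$, and regard it as an additional positive occurrence of a fixed spare copy of $z$. We define families of sets of jobs, called \emph{teams}.
\begin{itemize}
\item The team of a variable has two sets: its positive occurrences and its negative occurrences.
\item The team of a clause consists of the singletons of its occurrences.
\item The team of $\cT_j$ consists of the sets of ports of its members.
\item For each occurrence or port $y$, we add a job $y^*$ and a team whose only set is $\{y^*\}$.
\end{itemize}
All these sets are nonempty and have size at most $s$. Two jobs are compatible if and only if they lie in a common set or form a pair $\{y,y^*\}$. This gives the bound on $t$.

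Let $\eta=s!$. For a team with $k$ sets, add $k-1$ solitary jobs and one agent for each set. The agent of a set $X$ has utility $\eta$ for each solitary job of its team, $\eta/|X|$ for each job of $X$, and zero for all other jobs.

\emph{Correctness.}
Suppose that the table instance is positive, and extend the witnessing assignment to the formula. For each variable, choose the occurrences of its false literal. For each clause, choose a true occurrence. For each table, choose the ports of a member consisting of true inputs. Also choose every $\{y^*\}$. The chosen sets are disjoint. Give each to its agent, and give the solitary jobs of each team to its other agents. Finally, add each unassigned job $y$ to the bundle $\{y^*\}$. This is a complete solution with bundles of size at most $s$.

Conversely, in any solution each team has an agent without a solitary job, and that agent receives all of its own set. Choose one such set per team; the chosen sets are disjoint. For each variable, make false the literal whose set is chosen. The occurrences chosen by clauses and the ports chosen by tables are then true. So the table instance is positive.
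\end{proof}

We also need the counting argument of Fortnow and Santhanam~\cite{FS}.

\begin{lemma}\label{lem:cover}
Let $X$ be a finite nonempty set, and let $\kappa$ be a function on $X^r$ with at most $2^r$ values. There are at most $\log_2|X|+1$ tuples in $X^r$, called \emph{seeds}, such that every $x\in X$ occurs in a tuple that has the same value as some seed.
\end{lemma}

\begin{proof}
Let $Y$ be the set of elements for which this does not yet hold, starting with $Y=X$. Some value is taken on at least $(|Y|/2)^r$ tuples of $Y^r$. These tuples contain at least $|Y|/2$ distinct elements between them. Making one of them a seed removes at least half of $Y$. Repeat until $Y$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{1. The constant in the exponent.}
We may assume that $\gamma+\varepsilon<1$. Let $p$ be a constant to be chosen later, and let $\ell=\lceil N/p\rceil$. Pad the given circuit with unused inputs so that it has $p$ blocks of $\ell$ inputs. It has $o(\ell^2)$ gates and inputs. We assume that $N$ is large, since small circuits can be checked directly.

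Let $C$ be obtained from it by fixing the first few blocks (possibly none, but not all). For $x\in\{0,1\}^\ell$, let $C_x$ be the circuit in which the next block is also fixed, to $x$.

\emph{Compressing a list of restrictions.}
Let $\operatorname{code}(x)$ be $x$ followed by the number of zeros of $x$ in binary; this is Berger's code~\cite{Berger}. View it as a subset of a set $Z$ of size $\ell+\lceil\log_2(\ell+1)\rceil$. It is never empty. Suppose that $\operatorname{code}(x)\subseteq\operatorname{code}(x')$. The first part shows that $x\le x'$ coordinatewise, and the second that $x$ has at most as many zeros as $x'$. Hence $x=x'$.

Add $Z$ to $C$ as new inputs, together with $\Oh(\ell\log\ell)$ gates that require the true inputs of $Z$ to be the code of the next block. Let $r=\lceil2^{(\gamma+\varepsilon)\ell}\rceil$. For a tuple $\mathbf x=(x_1,\dots,x_r)$ of strings in $\{0,1\}^\ell$, take the single table $\{\operatorname{code}(x_1),\dots,\operatorname{code}(x_r)\}$. This table instance is positive if and only if some $C_{x_i}$ is satisfiable. Apply Lemma~\ref{lem:table} with $s=|Z|$, then apply the compression, and call the output $\kappa_C(\mathbf x)$.

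We have $2t\le(1+o(1))\ell^2$, so $\kappa_C(\mathbf x)$ has fewer than $r$ bits. Thus $\kappa_C$ takes at most $2^r$ values. It can be evaluated in time $2^{c\ell}$, where the constant $c$ depends on the compression but not on $p$. Moreover,
\begin{equation}\label{eq:vouch}
\text{if $\kappa_C(\mathbf x)=\kappa_C(\mathbf y)$ and every $C_{x_i}$ is unsatisfiable, then so is every $C_{y_i}$.}
\end{equation}

\emph{The certificate.}
If all inputs of a circuit are fixed, we check that it evaluates to false. Otherwise, a certificate for $C$ consists of
\begin{itemize}
\item at most $\ell+1$ seed tuples;
\item for each entry $x$ of each seed, a certificate for $C_x$; and
\item for each $y\in\{0,1\}^\ell$, a tuple that contains $y$ and has the same value under $\kappa_C$ as some seed.
\end{itemize}
We argue by induction on the number of unfixed blocks. By~\eqref{eq:vouch}, a circuit with a certificate is unsatisfiable. By Lemma~\ref{lem:cover} with $X=\{0,1\}^\ell$, every unsatisfiable circuit has a certificate.

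\emph{Running time.}
The certificate is a tree of depth $p$, and $p\ell\le N+p$. So it has at most
\[
(p+1)\bigl((\ell+1)r\bigr)^p\le2^{(\gamma+\varepsilon)N}N^{\Oh(1)}
\]
nodes. Checking a node takes at most $2^\ell+\ell+1$ evaluations of $\kappa_C$, and time $\Oh(2^{(c+2)\ell})$ in all. For $p\ge(c+2)/\varepsilon$, the total time is $\Oh(2^{(\gamma+3\varepsilon)N})$. Since $\varepsilon$ was arbitrary, the first part follows.

\medskip\noindent\textbf{2. Bundles of constant size.}
We give a composition in the manner of Dell and van Melkebeek~\cite{DvM}. Let $\Lambda$ be an $\mathsf{NP}$-complete language. Suppose that we are given $r=q^s$ strings $w_u\in\{0,1\}^N$, indexed by $u\in[q]^s$. For $i\in[N]$, define
\[
Z_i=\{z_{i,b,j,v}: b\in\{0,1\},\ j\in[s],\ v\in[q]\},\qquad
\cT_i=\bigl\{\{z_{i,\,w_u[i],\,j,\,u_j}:j\in[s]\}:u\in[q]^s\bigr\}.
\]
The other inputs of the circuit describe an index $u\in[q]^s$ in unary, a string $w\in\{0,1\}^N$, and a witness for $w\in\Lambda$. The circuit checks that the index is well formed and that the witness is valid. It also checks that $z_{i,b,j,v}$ is true exactly when $b=w[i]$ and $v=u_j$. Its size is $qN^{\Oh(1)}$.

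Under a satisfying assignment, the member of $\cT_i$ indexed by $u'$ consists of true inputs if and only if $u'=u$ and $w_u[i]=w[i]$. So the table instance is positive if and only if some $w_u$ belongs to $\Lambda$. Lemma~\ref{lem:table} turns it into a \cffa\ instance with size bound $s$ and $t\le q^2N^c$, for a constant $c$ and all large $N$.

Suppose that there is a compression of size $\Oh(t^{s/2-\varepsilon})$, where we may assume $\varepsilon<1$. Take $q=N^{\lceil cs/\varepsilon\rceil}$. The output has $\Oh(q^{s-\varepsilon})$ bits, which is less than $r$ for large $N$. Apply Lemma~\ref{lem:cover} to $X=\{0,1\}^N\setminus\Lambda$, and use the outputs of the seeds as advice (no advice is needed if $X$ is empty). A string of length $N$ lies outside $\Lambda$ if and only if it occurs in an $r$-tuple whose output is in the advice. Hence $\Lambda\in\mathsf{coNP/poly}$.

The construction works for all four variants and every $s\ge2$. So it also rules out a compression of any fixed polynomial size when $s$ is absent or is part of the input.
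\end{proof}

\section{Conclusion}

We determined, under the stated hypotheses, both the cost of solving \cffa\ and the limit of compressing it when $t$ pairs of jobs are compatible. With many agents the two differ widely: the running time is $2^{\Theta(t)}$, while the kernel size is $2^{(1\pm o(1))\sqrt{2t}}$.

Two gaps remain. For $n=o(t)$ our algorithm takes time $2^{(1+o(1))\sqrt{2nt}}L^{\Oh(1)}$, and we do not know the best constant in this exponent. For fixed $s$, our bounds on the degree of the kernel differ by an additive constant. It would also be interesting to apply the recursive certificates of Theorem~\ref{thm:lower} to other problems that have single-exponential algorithms but no polynomial kernels.

\begin{thebibliography}{99}\small

\bibitem{source} S.~Bandopadhyay, A.~Banik, S.~Gupta, P.~Jain, A.~Sahu, S.~Saurabh, and P.~Tale. Conflict and fairness in resource allocation. arXiv:2403.04265, 2024.

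\bibitem{Berger} J.~M. Berger. A note on error detection codes for asymmetric channels. \emph{Information and Control}, 4(1), 1961.

\bibitem{BD} A.~Bostan and P.~Dumas. Wronskians and linear independence. \emph{Amer. Math. Monthly}, 117(8), 2010.

\bibitem{NSETH} M.~L. Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In \emph{ITCS}, 2016.

\bibitem{CGGRT} A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and T.~Thierauf. Bipartite matching is in NC. Preprint, 2026.

\bibitem{Chiarelli} N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c}, and J.~Schauer. Fair allocation of indivisible items with conflict graphs. arXiv:2003.11313, 2020.

\bibitem{book} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

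\bibitem{CPP} M.~Cygan, M.~Pilipczuk, and M.~Pilipczuk. Known algorithms for Edge Clique Cover are probably optimal. \emph{SIAM J. Comput.}, 45(1), 2016.

\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM}, 61(4), 2014.

\bibitem{DLS} M.~Dom, D.~Lokshtanov, and S.~Saurabh. Kernelization lower bounds through colors and IDs. \emph{ACM Trans. Algorithms}, 11(2), 2014.

\bibitem{Equbal} S.~Equbal, R.~Gurjar, A.~Igarashi, Y.~Kumar, P.~Manurangsi, S.~Nath, R.~Saxena, R.~Vaish, and H.~Yoneda. Fair allocation under conflict constraints. arXiv:2605.09930, 2026.

\bibitem{FS} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.}, 77(1), 2011.

\bibitem{GJS} S.~Gupta, P.~Jain, and S.~Saurabh. How to assign volunteers to tasks compatibly? A graph theoretic and parameterized approach. arXiv:2309.04995, 2023.

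\bibitem{GK} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36(2), 2016.

\bibitem{Haviv} I.~Haviv. Fair allocation under conflict constraints via strong colorability. arXiv:2607.01059, 2026.

\bibitem{Hummel} H.~Hummel and M.~L. Hetland. Fair allocation of conflicting items. \emph{Autonomous Agents and Multi-Agent Systems}, 36(1), 2022.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{KlW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41(2), 1982.

\bibitem{KK} T.~Koana and S.~Kumabe. A deterministic polynomial kernel for Odd Cycle Transversal. Preprint, 2026.

\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om. Representative sets and irrelevant vertices: New tools for kernelization. \emph{J. ACM}, 67(3), 2020.

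\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.}, 8(1), 1984.

\end{thebibliography}

\end{document}
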